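# The Threshold Dimension of Mixed Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

The threshold dimension of a game measures how long two players can keep outdoing each other with pure actions. We study how much longer they can do so with mixed strategies and a margin $\epsilon$. Assos et al. bounded this length by $\exp(O(d/\epsilon^2))$, where $d$ is the sequential fat-shattering dimension, and their lower bounds do not depend on $\epsilon$.

We show that the length is at least exponential in $1/\sqrt\epsilon$ already in hide-and-seek. For zero-sum games, the worst case is $\exp(\widetilde\Theta(d/\sqrt\epsilon))$ when the threshold is $O(\epsilon)$, and also for arbitrary thresholds when the VC dimension is one. For binary games at threshold zero, the same law holds with the pure threshold dimension in place of $d$. For all zero-sum games we prove the upper bound $\exp(\widetilde O(d/\epsilon^{2/3}))$. For concept classes, the worst case is $\exp(\widetilde\Theta(d/\epsilon))$ for the convex hull, once $d\gtrsim\log(1/\epsilon)$, and $\Theta_d(\epsilon^{-d})$ for the dual convex hull.

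## 1 Introduction

A zero-sum game with infinitely many actions need not have a value. The standard example is the game of naming the larger number, in which any action can be outdone by a later one. The threshold dimension records the largest finite copy of this pattern in a game. Algorithms for computing equilibria work with mixed strategies, so their analysis calls for a mixed version of the pattern.

Let $u:\mathcal A\times\mathcal B\to[0,1]$ be a payoff function. A *$(\theta,\epsilon)$-ladder of length $n$* consists of finitely supported mixed strategies $\mu_1,\dots,\mu_n$ and $\nu_1,\dots,\nu_n$ with
$$
u(\mu_i,\nu_j)\ge\theta+\epsilon\quad(i\le j),\qquad u(\mu_i,\nu_j)\le\theta\quad(i>j).\tag{1}
$$
We call $\theta$ its threshold and $\epsilon$ its margin.

The qualitative fact that mixing does not create an unbounded order goes back to Grothendieck's (1952) double limit criterion and Krein's theorem. Hanneke, Livni and Moran (2021) used Ramsey's theorem to extract pure patterns from mixed ones in their minimax theorem.

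The closest work to ours is that of Assos, Attias, Dagan, Daskalakis and Fishelson (2023), who analyze a double oracle algorithm by bounding the length of ladders. Their Theorem 2.3 gives $\log n=O(d/\epsilon^2)$ in terms of the sequential fat-shattering dimension $d$. It also gives a Ramsey-type bound in terms of the threshold dimension $m$ and the VC dimension $v$. Their lower bounds are $2^d$ and $2^{\Omega(m)}$. When only one player mixes and $\theta=0$, their Lemma 3.7 gives the much smaller bound $\epsilon^{-O(m)}$.

Later, Anderson and Benedikt (2025) studied the learnability of averaged classes, and Conant and Terry (2026) sharpened the relation between real-valued ladders and shattered trees. We know of no work that determines the dependence of (1) on the margin.

**Goal 1.1.** *When both players mix, how fast can the length of a ladder grow as its margin shrinks? Is it polynomial in $1/\epsilon$, exponential in $1/\epsilon^2$, or in between?*

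The growth is strictly in between, as summarized in Table 1. Our lower bound uses a simple mechanism. Each player independently selects one digit of their index, and a payment is made only when both select the first digit where the indices differ. With $K$ digits, the margin is $1/K^2$.

We prove that this mechanism is optimal, up to logarithmic factors, for all zero-sum games at thresholds $O(\epsilon)$, and at all thresholds for VC dimension one. For arbitrary zero-sum games at arbitrary thresholds we do not determine the exponent of $1/\epsilon$ in $\log n$. We narrow its range from $[0,2]$ to $[1/2,2/3]$.

| Setting | Assos et al. | Our upper bound | Our lower bound |
|---|---|---|---|
| Zero-sum, 0-1 valued, $\theta=0$ | $mv^2/\epsilon^4$ | $m/\sqrt\epsilon$ | $m/\sqrt\epsilon$ |
| Zero-sum, $\theta=O(\epsilon)$ | $d/\epsilon^2$ | $d/\sqrt\epsilon$ | $d/\sqrt\epsilon$ |
| Zero-sum, 0-1 valued, $v=1$ | $d/\epsilon^2$ | $d/\sqrt\epsilon$ | $d/\sqrt\epsilon$ |
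| Zero-sum, unrestricted | $d/\epsilon^2$ | $d/\epsilon^{2/3}$ | $d/\sqrt\epsilon$ |
| $\mathrm{conv}$, $\mathrm{conv2}$, general-sum games | $d/\epsilon^2$ | $d/\epsilon$ | $d/\epsilon$ |

*Table 1: Bounds on $\log n$, up to constant and logarithmic factors. The last lower bound assumes $d\ge2\log_2(2/\epsilon)$.*

These results improve the iteration bound in the analysis of Assos et al. to $\exp(\widetilde O(d/\epsilon^{2/3}))$. They also show that no bound on arbitrary ladders can make that analysis polynomial in $1/\epsilon$. This is a limit on the analysis, and does not give a lower bound for the algorithm.

The last estimate in their Theorem 2.3 is printed without the factor $\epsilon^{-4}$ that appears in the exponent in their Table 2. Our examples show that some power of $1/\epsilon$ is necessary there.

## 2 Preliminaries

Throughout, $0<\epsilon\le1/4$, $L=\ln(1/\epsilon)$ and $\delta=\kappa\epsilon$, where $\kappa\le1/200$ is a sufficiently small universal constant. Tildes hide powers of $L$.

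**Games.** We call $a\in\mathcal A$ a row and $b\in\mathcal B$ a column, and identify them with the functions $u(a,\cdot)$ and $u(\cdot,b)$. All functions extend linearly to finitely supported signed measures.

Given a ladder, we discard the actions outside its supports, so both action sets may be assumed finite. Transposing $u$ and reversing the indices preserves (1). If $n\ge2$, then $0\le\theta\le1-\epsilon$.

**Dimensions.** The sequential fat-shattering dimension $\mathrm{sfat}(\mathcal F,\tau)$ is defined recursively. It is at least $0$ if $\mathcal F$ is nonempty. It is at least $r+1$ if, for some point $x$ and real $y$, both $\{f:f(x)\le y\}$ and $\{f:f(x)\ge y+\tau\}$ have dimension at least $r$. For 0-1 classes and $\tau\le1$, this is the Littlestone dimension $\mathrm{Lit}(\mathcal F)$.

As in Assos et al., $\mathrm{sfat}$, $\mathrm{Lit}$ and $\mathrm{VC}$ of a zero-sum game $G$ are the maxima over its row class and its column class. For a 0-1 matrix, $\mathrm{tr}(u)$ is the largest length of a $(0,1)$-ladder of pure actions. For a class, $\mathrm{fattr}(\mathcal F,\epsilon)$ is the largest length of a pure ladder of margin $\epsilon$ in the matrix $(f(x))$.

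**Convex hulls.** The class $\mathrm{conv}(\mathcal F)$ allows mixtures of functions, $\mathrm{dconv}(\mathcal F)$ allows mixtures of points, and $\mathrm{conv2}(\mathcal F)$ allows both. Up to an additive $1$, the quantity $\mathrm{fattr}(\mathrm{conv}(G),\epsilon)$ of Assos et al. is the largest $n$ in (1), over all $\theta$.

**Hellinger distance.** Write $Px$ for the mean of a function $x$ under $P$, and $\|x\|_P$ for its $L^2(P)$ norm. The distance $h=h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ satisfies $h^2\le\min\{2,\mathrm{KL}(P\|P')\}$. Factoring $P-P'$ and applying Cauchy–Schwarz gives
$$
|Px-P'x|\le h\,(\|x\|_P+\|x\|_{P'}),\tag{2}
$$
$$
|Px-P'x|\le 2h\|x\|_P+h^2\|x\|_\infty.\tag{3}
$$

**Partition trees and labels.** A *partition tree* of depth $t$ has root $[n]$, and the children of each internal node $S$ partition $S$. A child $c$ has weight $w_c=|c|/|S|$. Let $\mu_S$ and $\nu_S$ be the averages of the ladder strategies over $S$.

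Draw $i$ uniformly from $[n]$, and then draw $a\sim\mu_i$ and $b\sim\nu_i$. Let $S_0,\dots,S_t$ be the nodes containing $i$. Given $i\in S$, the laws of $a$ and $b$ are $\mu_S$ and $\nu_S$.

A *label* $\sigma$ is a function of $(i,a)$ or of $(i,b)$. Let $P_S$ be its law given $i\in S$, and put
$$
I_S=\sum_c w_c\,\mathrm{KL}(P_c\|P_S).
$$
This is the mutual information between the label and the next node, given $S$. By the chain rule,
$$
\sum_{\ell<t}\mathbb E\,I_{S_\ell}\le H(\sigma).\tag{4}
$$

Our labels will be lists of at most $d$ updates in order of level. Each update records a level, a positive integer position, and possibly a sign. If the expected sum of the positions is at most $d/\rho$, where $\rho\le1$, then
$$
H(\sigma)\le D:=d\ln\frac{30(1+t/d)}{\rho}.\tag{5}
$$
Indeed, there are at most $\binom{t+d}{d}2^d$ choices of levels and signs. A nonnegative integer variable of mean $z$ has entropy at most $\ln(e(1+z))$. Treating missing positions as zero and using concavity, the positions contribute at most $d\ln(2e/\rho)$.

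Whenever $1/\rho$ and $1/\eta_0$ are at most polynomial in $1/\epsilon$, solving for $t$ gives
$$
D/t\ge\eta_0\quad\Longrightarrow\quad t=O(dL/\eta_0).\tag{6}
$$

## 3 Ladders in zero-sum games

We begin with threshold zero, where a bound on the pure threshold dimension suffices.

**Theorem 3.1 (Threshold zero).** *Let $u$ be 0-1 valued with $\mathrm{tr}(u)\le m$, where $m\ge1$. Every $(0,\epsilon)$-ladder satisfies $\log n=O(mL/\sqrt\epsilon)$.*

**Theorem 3.2 (Arbitrary threshold).** *Let $G$ be a zero-sum game with payoffs in $[0,1]$ and $\mathrm{sfat}(G,\delta)\le d$, where $d\ge1$. Every $(\theta,\epsilon)$-ladder of length $n\ge2$ satisfies:*

*(a) $\log n=O\big(dL^2\sqrt{\theta+\epsilon}/\epsilon\big)$;*

*(b) $\log n=O\big(dL^2\epsilon^{-2/3}\big)$;*

*(c) $\log n=O_v\big(dL^5\epsilon^{-2v/(3v+1)}\big)$, if $G$ is 0-1 valued and $\mathrm{VC}(G)\le v$, where $v\ge1$.*

**Theorem 3.3 (Lower bounds).** *For every integer $d\ge1$ there is a 0-1 game with $\mathrm{Lit}(G)\le d$ and $\mathrm{VC}(G)=1$ that has, for every $\epsilon$, a $(0,\epsilon)$-ladder of length*
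$$2^{d\lfloor1/\sqrt\epsilon\rfloor}-1.$$
*For every integer $m\ge1$ there is a 0-1 game with $\mathrm{tr}(u)\le m$ that has, for every $\epsilon$, a $(0,\epsilon)$-ladder of length $2^{\Omega(m/\sqrt\epsilon)}$.*

A ladder can be read as a private-coin simultaneous message protocol, in the model studied by Babai and Kimmel (1997). The actions are messages, and $u$ is the referee's acceptance probability. A matrix with at most $2^r$ rows and columns has $\mathrm{sfat}\le r$, so Theorem 3.2 gives the following.

**Corollary 3.4.** *Suppose that a private-coin simultaneous protocol on $k$-bit inputs accepts with probability at least $\theta+\epsilon$ when $i\le j$, and at most $\theta$ otherwise. Then it uses $\widetilde\Omega(k\epsilon^{2/3})$ bits, and $\widetilde\Omega(k\sqrt\epsilon)$ bits if $\theta=O(\epsilon)$.*

With public coins, $O(k\epsilon+L)$ bits suffice with $\theta=\epsilon$. To test $i<j+1$, split both numbers into $\lfloor1/(2\epsilon)\rfloor$ blocks. The players send the same randomly chosen block, together with a hash of the preceding blocks that has collision probability at most $\epsilon$. The referee accepts if the hashes agree and the first player's block is smaller.

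### 3.1 Construction

We use the familiar decomposition of a comparison by its first differing digit.

*Proof of Theorem 3.3.* Suppose that a 0-1 matrix $W$ has mixed strategies $x_1,\dots,x_M$ and $y_1,\dots,y_M$ such that $W(x_p,y_q)\ge\gamma$ for $p<q$, and $W(x_p,y_q)=0$ otherwise. Let $u$ be block diagonal, with one copy of $W$ for each finite word over $[M]$.

Order $[M]^K$ lexicographically. To sample from $\mu_i$, choose $\ell\in[K]$ uniformly and play $x_{i_\ell}$ in the copy indexed by $i_1\cdots i_{\ell-1}$. Define $\nu_j$ in the same way using $y_{j_\ell}$.

A nonzero payoff requires the same level, equal prefixes, and $i_\ell<j_\ell$. Thus $u(\mu_i,\nu_j)\ge\gamma/K^2$ for $i<j$, and the payoff is zero otherwise. Shifting the column indices gives a $(0,\gamma/K^2)$-ladder of length $M^K-1$.

For the first assertion, take $M=2^d$ and $W(p,q)=\mathbb 1[p<q]$, with $\gamma=1$. A learner can predict zero until its first mistake. Fewer than $2^d$ candidates then remain, so halving makes at most $d-1$ further mistakes. This works for both rows and columns. Their supports form chains within each block and are disjoint across blocks, so the VC dimension is one. For $d=1$, deleting the zero rows and columns leaves the identity matrix, which is hide-and-seek.

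For the second assertion, we adapt the random matrix in Appendix D.3 of Assos et al. Give each $p\in[M]$ a group of $R=\lceil18\ln(3M^2)\rceil$ rows. Their entries in column $q$ are independent fair bits if $p<q$, and zero otherwise. Let $x_p$ be uniform on group $p$, and let $y_q$ be column $q$.

By Hoeffding's inequality, $\gamma=1/3$ works with probability at least $2/3$. A pure ladder of length $r$ requires at least $r^2/2$ ones, so one exists with probability at most $(M^2R)^r2^{-r^2/2}$. Some outcome therefore has $\gamma=1/3$ and $\mathrm{tr}(W)=O(\log M)$.

Every pure ladder in $u$ lies within one block. Take $\log M$ proportional to $m$ and $K=\lfloor1/\sqrt{3\epsilon}\rfloor$. For $m$ below a universal constant, use hide-and-seek. ∎

### 3.2 Proof for threshold zero

*Proof of Theorem 3.1.* Shorten the ladder so that $n=4^t$. Split every node $S$ into four equal consecutive blocks $c_1<c_2<c_3<c_4$. Put
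$$
p_S=\Pr_{a\sim\mu_{c_2}}[u(a,\nu_{c_3})>\epsilon/4],\qquad
p'_S=\Pr_{b\sim\nu_{c_3}}[u(\mu_{c_2},b)>\epsilon/4].
$$
Then $\epsilon\le u(\mu_{c_2},\nu_{c_3})\le p_Sp'_S+\epsilon/2$, so $p_S+p'_S\ge\sqrt\epsilon$.

Call $S$ *active* for $(i,a)$ if $i\in c_2$ and $u(a,\nu_{c_3})>\epsilon/4$. After transposing if necessary, the expected number of active nodes on the path is at least $t\sqrt\epsilon/8$.

Attach to each node an independent infinite sequence of samples from $\nu_{c_3}$. Each pair $(i,a)$ with $a\in\mathrm{supp}\,\mu_i$ descends the tree carrying an initially empty list of columns. At an active node, it checks whether some pair $(i',a')$ with $i'\in c_4$ arrived with the same list. If so, it appends the first sampled column $b$ with $u(a,b)=1$. We call $a'$ a *witness* for this update.

There are at most $m$ updates. To see this, let $b_1,\dots,b_r$ be the appended columns, let $a_1,\dots,a_r$ be their witnesses, and put $a_{r+1}=a$. For $k<j$ we have $u(a_j,b_k)=1$, because $b_k$ is on the list carried by $a_j$. For $k\ge j$, the column $b_k$ comes from an earlier ladder index than $a_j$, so $u(a_j,b_k)=0$. Hence $a_{r+1},\dots,a_2$ and $b_r,\dots,b_1$ form a pure ladder of length $r$.

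Let $\sigma$ record the levels and sample positions of the updates. Each position has conditional mean at most $4/\epsilon$. We can therefore fix the sample sequences so that (5) holds with $d=m$ and $\rho=\epsilon/4$.

The list on arrival at $S$ is determined by $S$ and $\sigma$. If an active node causes no update, that list rules out $c_4$. The law of the next child given the list then has divergence at least $\ln(4/3)>1/4$ from uniform. By data processing and (4), the expected number of such nodes is at most $4D$. Thus
$$
t\sqrt\epsilon/8\le m+4D\le5D,
$$
and (6) finishes the proof. ∎

### 3.3 Proof for small thresholds

For $\theta>0$ we need labels that approximately describe an action near each node. The next lemma adapts the expert construction of Ben-David, Pál and Shalev-Shwartz (2009). Its proof is in Appendix A.

**Lemma 3.5.** *Suppose that all weights in a partition tree are at least $\beta$, and that the columns have $\mathrm{sfat}$ at most $d$ at scale $\delta$. There are a label $\sigma(i,b)$ satisfying (5) with $\rho=\beta\delta^2$, and functions $q_{S,\sigma}:\mathcal A\to[0,1]$, such that*
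$$
\|u(\cdot,b)-q_{S,\sigma(i,b)}\|_{\mu_c}\le2\delta
$$
*for every internal node $S\ni i$ and every child $c$ of $S$. The analogous statement holds for rows.*

Let $Q=\lceil1/\delta\rceil$. An *ordered split* of a set of at least $Q$ indices divides it into $Q$ consecutive blocks whose sizes differ by at most one. Its weights lie in $[1/(2Q),2/Q]$.

**Lemma 3.6.** *Suppose that $S$ has an ordered split. Any collection of its children of total weight at least $1/2$ contains $c_0<c_1<c_2<c_3$ with the following property. If*
$$
\xi=\mu_{c_1}-\mu_{c_3},\qquad s=u(\xi,\nu_{c_2}),\qquad x(\sigma)=q_{S,\sigma}(\xi),
$$
*then*
$$
s\ge\epsilon,\qquad s/2\le P_{c_2}x-P_{c_0}x+8\delta.\tag{7}
$$

*Proof.* The collection has at least $Q/4$ members. Choose $e_0<\dots<e_{2R+1}$ among them, where $R=\lceil2/\epsilon\rceil$. The sum
$$
\sum_{r=1}^R u(\mu_{e_{2r-1}}-\mu_{e_{2r+1}},\nu_{e_0})
$$
telescopes and is at most $1$. Some term is therefore at most $\epsilon/2$. For this $r$, take $e_0,e_{2r-1},e_{2r},e_{2r+1}$ as the four children.

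By (1), $s\ge\epsilon$, and hence $u(\xi,\nu_{c_2}-\nu_{c_0})\ge s/2$. Lemma 3.5 gives $|x(\sigma)-u(\xi,b)|\le4\delta$ whenever $i\in S$, which proves (7). ∎

We now apply (2) once for each player. Using Hellinger distance to exploit private randomness follows Bar-Yossef, Jayram, Kumar and Sivakumar (2004).

*Proof of Theorem 3.2(a).* Shorten the ladder so that $n=Q^t$, where we may assume $t\ge1$, and use ordered splits throughout. Apply Lemma 3.5 to both columns and rows, marking the row objects with primes. Put $\eta=D/t$.

By (4), some node has $I_S+I'_S\le2\eta$. Children of total weight at least $1/2$ then satisfy
$$
h(P_c,P_S)^2+h(P'_c,P'_S)^2\le4\eta.
$$
Apply Lemma 3.6 to them. Both $h(P_{c_0},P_{c_2})$ and $h(P'_{c_1},P'_{c_3})$ are at most $4\sqrt\eta$.

For $k=1,3$, define $g_k(b)=\sum_{\sigma'}P'_{c_k}(\sigma')q'_{S,\sigma'}(b)$. Minkowski's inequality gives $\|g_k-u(\mu_{c_k},\cdot)\|_{\nu_c}\le2\delta$ for every child $c$. Since $(q')^2\le q'$, inequality (2) gives the pointwise bound
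$$
|g_1-g_3|\le4\sqrt\eta\,\sqrt{2(g_1+g_3)}.
$$
For $c\in\{c_0,c_2\}$, the ladder inequalities imply $u(\mu_{c_1}+\mu_{c_3},\nu_c)\le s+2\theta$. Consequently,
$$
\begin{aligned}
\|x\|_{P_c}&\le\|g_1-g_3\|_{\nu_c}+8\delta\\
&\le4\sqrt{2\eta(s+2\theta+4\delta)}+8\delta\\
&\le8\sqrt{\eta(s+\theta)}+8\delta.
\end{aligned}
$$
Applying (2) in (7) now yields
$$
s/2\le64\eta\sqrt{s+\theta}+31\delta.
$$
We have $31\delta\le s/4$, and $s/\sqrt{s+\theta}$ increases with $s$. Thus $\eta\ge\epsilon/(256\sqrt{\theta+\epsilon})$. The result follows from (6) and $\log Q=O(L)$. ∎

### 3.4 Proof for arbitrary thresholds

When $\theta$ is large, the ladder inequalities no longer make the payoffs small. We instead arrange that each column's payoff varies little within a node.

**Proposition 3.7.** *Suppose that the columns have $\mathrm{sfat}$ at most $d$ at scale $\delta$, where $d\ge1$. For $\tau\in[\epsilon,1]$, let $d_\tau$ be the $\mathrm{sfat}$ of the mixed rows at scale $\tau$. Every ladder of margin $\epsilon$ satisfies*
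$$
\log n=O\left(d_\tau L+\frac{d\tau L^2}{\epsilon}\right).
$$
*For $\tau=1$, the first term may be omitted.*

*Proof.* Put $\alpha=\delta^2/4$ and $\beta=\alpha/2$. Let $t$ be the largest integer with $n\ge Q\beta^{-t}$. Then $\log n=O((t+1)L)$, and we may assume $t\ge1$.

**Flat sets.** Call a set $S$ of indices *flat* if the following holds for every column $b$. After deleting the $\lfloor\alpha|S|\rfloor$ largest and $\lfloor\alpha|S|\rfloor$ smallest of the numbers $u(\mu_i,b)$, $i\in S$, the rest lie in an interval of length $\tau$. This is a real-valued form of the good sets of Malliaris and Shelah (2014).

The *rank* of $S$ is the $\mathrm{sfat}$ of $\{u(\mu_i,\cdot):i\in S\}$ at scale $\tau$. If $S$ is not flat, some column separates two subsets of size $\lfloor\alpha|S|\rfloor+1$ by more than $\tau$. At least one of these subsets has smaller rank than $S$.

**The tree.** Give each flat node an ordered split. At any other node $S$, repeatedly remove a subset of smaller rank from the current remainder, as above. Stop when the remainder is flat or has size at most $|S|/2$. The removed subsets and the final remainder are the children.

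Each removed subset has weight at least $\beta$, and the remainder has weight at least $1/4$. All weights are therefore at least $\beta$, and the construction can continue to depth $t$.

At a nonflat node, the next node is flat or has smaller rank with probability at least $1/2$. Ranks never increase along a path. If $X$ is the expected number of nonflat internal nodes on the path, then
$$
X/2\le d_\tau+(t-X)+1.
$$
If $t<8(d_\tau+1)$, the claimed bound holds. Otherwise $X\le3t/4$. For $\tau=1$ every set is flat, so $X=0$ without any condition on $d_\tau$. Henceforth, a uniformly chosen internal node on the path is flat with probability at least $1/4$.

At a flat node, for every column $b$ and children $c,c'$,
$$
\operatorname{Var}_{i\in S}u(\mu_i,b)\le\tau^2/4+2\alpha\le\tau^2,
\qquad |u(\mu_c-\mu_{c'},b)|\le\tau+4\delta.\tag{8}
$$
For the second inequality, the deleted indices make up at most a $4\alpha Q\le2\delta$ fraction of each child.

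**Variation along the path.** For $q:\mathcal A\to\mathbb R$, put
$$
v_S(q)=\sum_cw_c\,\big(q(\mu_c)-q(\mu_S)\big)^2
$$
at flat internal nodes, and $v_S(q)=0$ elsewhere. Define $E_S(q)=0$ at depth $t$, and recursively set
$$
E_S(q)=v_S(q)+\sum_cw_cE_c(q).
$$
The function $\sqrt{E_S}$ is a seminorm. Orthogonality of martingale increments gives
$$
E_S(q)\le\operatorname{Var}_{i\in S}q(\mu_i)\le\|q\|_{\mu_S}^2.
$$
Every column $b$ satisfies $E_S(b)\le\tau^2$. At flat nodes this follows from (8), and at other nodes it follows by induction from the leaves.

We need to control this variation when the column depends on the path. Apply Lemma 3.5 and put $\eta=D/t$. We claim that
$$
\frac1t\sum_{\ell<t}\mathbb E\,v_{S_\ell}(q_{S_\ell,\sigma})\le10\tau^2\eta+60\delta\tau.\tag{9}
$$
The argument is an entropy form of the John–Nirenberg (1961) inequality.

Condition on $S_\ell=S$ and $\sigma$, and write $q=q_{S,\sigma}$. For $S'$ equal to $S$ or any of its children, the seminorm bound gives $|\sqrt{E_{S'}(q)}-\sqrt{E_{S'}(b)}|\le2\delta$. Hence
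$$
E_{S'}(q)\le4\tau^2,\qquad |E_{S'}(q)-E_{S'}(b)|\le6\delta\tau.\tag{10}
$$
Let $\pi$ be the conditional law of the next child. The Gibbs variational inequality gives
$$
\begin{aligned}
\sum_c\pi_c\ln(\tau^2+E_c(q))
&\le\ln\big(\tau^2+E_S(q)-v_S(q)\big)+\mathrm{KL}(\pi\|w)\\
&\le\ln(\tau^2+E_S(q))-\frac{v_S(q)}{5\tau^2}+\mathrm{KL}(\pi\|w).
\end{aligned}
$$
The mean of the last term, given $S$, is $I_S$. Put $Z_\ell=\ln(\tau^2+E_{S_\ell}(b))$. Replacing $q$ by $b$ in the logarithms, using (10), yields
$$
\frac{\mathbb E\,v_{S_\ell}(q_{S_\ell,\sigma})}{5\tau^2}
\le\mathbb E Z_\ell-\mathbb E Z_{\ell+1}+\mathbb E I_{S_\ell}+\frac{12\delta}{\tau}.
$$
Sum over $\ell$, use (4), and note that $Z_0-Z_t\le\ln2\le D$. This proves (9).

**Choosing a node.** Let $V_S=\mathbb E[v_S(q_{S,\sigma})\mid i\in S]$. By (4), (9) and Markov's inequality, some flat internal node has
$$
I_S\le16\eta,\qquad V_S\le16(10\tau^2\eta+60\delta\tau).
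$$
Children of total weight at least $1/2$ satisfy both
$$
h(P_c,P_S)^2\le64\eta,\qquad\|q_{S,\sigma}(\mu_c-\mu_S)\|_{P_S}^2\le4V_S.
$$
Apply Lemma 3.6 to them. Its function $x$ has $\|x\|_{P_S}\le4\sqrt{V_S}$. By (8), we also have $|x|\le\tau+8\delta\le2\tau$ on the support of $P_S$.

Compare each of $P_{c_0}$ and $P_{c_2}$ with $P_S$ using (3). Then (7) gives
$$
\epsilon/2\le128\sqrt{\eta V_S}+256\eta\tau+8\delta\le C(\tau\eta+\delta),
$$
where $C$ is independent of $\kappa$. For $\kappa\le1/(4C)$, this implies $\eta\ge\epsilon/(4C\tau)$. By (6), $t=O(d\tau L/\epsilon)$. ∎

*Proof of Theorem 3.2(b) and (c).* There is a universal constant $C$ such that every $[0,1]$-valued class satisfies
$$
\mathrm{sfat}(\mathrm{conv}(\mathcal F),\tau)\le C\,\mathrm{sfat}(\mathcal F,\tau/C)/\tau^2.
$$
This is derived in Appendix D.2 of Assos et al. from Rakhlin, Sridharan and Tewari (2010) and Block, Dagan and Rakhlin (2021). For $\kappa\le1/C$ it gives $d_\tau=O(d/\tau^2)$. Taking $\tau=\epsilon^{1/3}$ proves (b).

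For (c), Lemma A.1 gives $d_\tau=O_v(dL^4\tau^{-2v/(v+1)})$. Take $\tau=\epsilon^{(v+1)/(3v+1)}$. ∎

## 4 Convex hulls of concept classes

The dimension of a concept class bounds only one side of its matrix. This changes the optimal exponent.

**Theorem 4.1.** *Let $d\ge1$ be an integer, and let $\mathcal F$ be $[0,1]$-valued with $\mathrm{sfat}(\mathcal F,\delta)\le d$. Then*
$$
\mathrm{fattr}(\mathrm{conv}(\mathcal F),\epsilon)\le\mathrm{fattr}(\mathrm{conv2}(\mathcal F),\epsilon)\le e^{O(dL^2/\epsilon)},
$$
$$
\mathrm{fattr}(\mathrm{dconv}(\mathcal F),\epsilon)\le(16/\epsilon)^d.
$$
*Among 0-1 classes of Littlestone dimension at most $d$, the first two quantities can be $2^{\Omega(d/\epsilon)}$ whenever $d\ge2\log_2(2/\epsilon)$. The third can be at least $\lfloor1/(d\epsilon)\rfloor^d$.*

*Proof.* **Convex hull.** Transpose so that the functions are the columns, and apply Proposition 3.7 with $\tau=1$.

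For the lower bound, let $K=\lfloor1/\epsilon\rfloor$ and $M=2^{\lfloor d/2\rfloor}$. For a word $p$ of length less than $K$ and a symbol $z\in[M]$, define on $[M]^K$
$$
f_{p,z}(j)=\mathbb 1[\,p\text{ is a prefix of }j\text{ and }j_{|p|+1}>z\,].
$$
At most $KM$ functions equal one at any point. Predicting zero until the first mistake and then halving gives $\mathrm{Lit}(\mathcal F)\le1+\log_2(KM)\le d$.

The average of $f_{i_1\cdots i_{\ell-1},i_\ell}$ over $\ell\in[K]$ takes the value $\mathbb 1[i<j]/K$ at $j$. This gives a ladder of length $M^K-1$.

**Dual convex hull.** Here the rows of the ladder are pure. Use flat sets with $\tau=\epsilon/2$ and $\alpha=\epsilon/16$. Passing to a subset of smaller rank at most $d$ times produces a flat set $S$ with $|S|\ge\alpha^dn$.

Suppose that $|S|\ge2$. Split it into two consecutive parts, each of size at least $|S|/3$. Flatness implies that their average functions differ everywhere by at most $\epsilon/2+6\alpha<\epsilon$. This contradicts (1) at the last index of the first part. Hence $n\le\alpha^{-d}$.

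For the lower bound, let $M=\lfloor1/(d\epsilon)\rfloor$. The points are nonempty words, and for $i\in[M]^d$ we put $f_i(p)=\mathbb 1[p\text{ is a prefix of }i]$. A learner that predicts one only on known prefixes makes at most $d$ mistakes.

The initial segment $\{i:i\le j\}$ is a disjoint union of at most $dM$ prefix classes. Let $\nu_j$ be uniform on those prefixes. Then $f_i(\nu_j)\ge1/(dM)\ge\epsilon$ for $i\le j$, and $f_i(\nu_j)=0$ otherwise. ∎

The bound $e^{O(dL^2/\epsilon)}$ also applies to general-sum games with any number of players, since each player's mixed utility class is contained in $\mathrm{conv2}$ of the pure class. It is tight up to $L^2$ in the exponent: use the class $\{f_{p,z}\}$ for one player and give the others constant utilities.

## A Deferred proofs

*Proof of Lemma 3.5.* We use a real-valued version of Littlestone's (1988) Standard Optimal Algorithm. All dimensions in this proof are at scale $\delta$. For a nonempty set $V$ of columns, put
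$$
p_V(a)=\max\big\{y:\ \{b\in V:u(a,b)\ge y\}\text{ has the same dimension as }V\big\}.
$$
Both $\{b\in V:u(a,b)>p_V(a)+\delta\}$ and $\{b\in V:u(a,b)<p_V(a)-\delta\}$ have smaller dimension than $V$. For the first set this follows from maximality. For the second it follows from the recursive definition of $\mathrm{sfat}$.

Call $a$ a *mistake* for $(V,b)$ if $|u(a,b)-p_V(a)|>\delta$. For each internal node $S$ and each $j\in[d]$, draw an independent infinite sequence of samples from $\mu_S$.

A pair $(i,b)$ descends the tree, starting with $V=\mathcal B$. At $S$, it performs updates while its mistakes have $\mu_S$-mass greater than $\rho=\beta\delta^2$. Its $j$th update finds the first mistake $a$ in the sequence indexed by $(S,j)$. It then replaces $V$ by whichever of the two sets above contains $b$.

There are at most $d$ updates. Let $\sigma$ record their levels, positions and signs. Each update uses a fresh sequence, so its position has conditional mean at most $1/\rho$. Fix the sequences so that the expected sum of positions, over $(i,b)$, is at most $d/\rho$. Then (5) holds.

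Given $S$ and $\sigma$, we can replay the updates through $S$. Let $q_{S,\sigma}$ be the resulting predictor $p_V$. Since $\mu_c\le\mu_S/\beta$, its mistakes have $\mu_c$-mass at most $\delta^2$. Its squared $L^2(\mu_c)$ error is therefore at most $2\delta^2$. ∎

**Lemma A.1.** *If $G$ is 0-1 valued with $\mathrm{Lit}(G)\le d$ and $\mathrm{VC}(G)\le v$, then*
$$d_\tau=O_v\big(d\,\tau^{-2v/(v+1)}\log^4(2/\tau)\big).$$

*Proof.* We use two known results.

1. For a finite set system of VC dimension at most $v$, every probability measure is within $\tau/4$, on all sets, of an empirical measure on at most $R=O_v(\tau^{-2v/(v+1)}\log^3(2/\tau))$ points (Matoušek, Welzl and Wernisch, 1993).
2. For a class of Littlestone dimension at most $d$ and a binary tree of points of depth $r\ge d$, there are at most $(er/d)^d$ labelings of the tree such that each function, along each path, agrees with one of them (Ben-David, Pál and Shalev-Shwartz, 2009; Rakhlin, Sridharan and Tewari, 2010).

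Suppose that mixed rows shatter a tree of depth $r\ge d$ at scale $\tau$. By the first result, averages of at most $R$ pure rows shatter it at scale $\tau/2$. By the second, the values of these averages along their paths are covered by at most $R(er/d)^{dR}$ real-valued labelings.

Distinct leaves require distinct labelings, since their functions differ where their paths separate. Hence $2^r\le R(er/d)^{dR}$, which gives $r=O(dR\log(2R))$. ∎
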